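# THE EXACT REGULARITY CONDITION FOR A HYBRID METHOD FOR TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, Petruşel and Yao proved that a hybrid steepest-descent viscosity method solves a triple hierarchical variational inequality in Hilbert space, provided that the iterates are bounded and the underlying nonexpansive mapping $T$ satisfies a linear error bound. We characterize the mappings $T$ for which the method converges strongly to the solution for all upper-level data and all admissible parameters. In finite dimension, the condition concerns only the non-extreme fixed points, and it cannot be read off from the order of magnitude of $\|x-Tx\|$. For linear $T$, the error bound is necessary. Its version on bounded sets is necessary for the averaged projections of a semidefinite system with more than one solution. For orthogonal $T$, the method solves all problems whose middle operator takes a given value $g$ at the solution if and only if $\|g+Tg+\dots+T^{n-1}g\|=O(n^{1/3})$.

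**Key Words and Phrases:** Triple hierarchical variational inequalities, hybrid steepest-descent method, nonexpansive mappings, error bounds, ergodic sums, strong convergence.

**2020 Mathematics Subject Classification:** 49J40, 47H09, 47H05, 47J25, 47A35.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space. We write $P_K$ and $d(\cdot,K)$ for the projection onto, and the distance to, a nonempty closed convex set $K$. For $A:H\to H$, put
$$\mathrm{VI}(K,A):=\{x\in K:\langle Ax,y-x\rangle\ge0,\ \forall y\in K\}.$$
The operator $A$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. It is $\eta$-strongly monotone if the same inner product is at least $\eta\|x-y\|^2$. Here $\alpha,\eta>0$. The following problem was formulated by Iiduka [11].

**Problem 1.1.** *The data are*

- (A1) *an $\alpha$-inverse-strongly monotone operator $A_1:H\to H$;*
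- (A2) *an $\eta$-strongly monotone, $\kappa$-Lipschitzian operator $A_2:H\to H$;*
- (A3) *a nonexpansive mapping $T:H\to H$ for which $C:=\mathrm{Fix}(T)$ and $S:=\mathrm{VI}(C,A_1)$ are nonempty.*

*Find the unique point $x^*$ of $\mathrm{VI}(S,A_2)$.*

Building on [11] and on Yamada's method [20], Ceng, Ansari, Petruşel and Yao [8] studied the iteration
$$\begin{aligned}y_n&=\beta_nx_n+\gamma_nf(x_n)+(1-\beta_n-\gamma_n)T(x_n-\lambda_nA_1x_n),\\ x_{n+1}&=y_n-\sigma_nA_2y_n.\end{aligned}\tag{1.1}$$
Here $f:H\to H$ is a contraction, and $\sigma_n$ is the product $\alpha_n\mu_n$ of [8]. They take slowly varying parameters with $\lambda_n^2=o(\sigma_n)$ and $\sigma_n=o(\lambda_n)$. Their Theorem 3.1 gives $x_n\to x^*$ if $\{y_n\}$ is bounded and, for some $r>0$,
$$\|x-Tx\|\ge r\,d(x,C),\quad\forall x\in H.\tag{1.2}$$
Their Theorem 3.2 requires this inequality only along the iterates.

Regularity assumptions on the lowest level of a hierarchy already occur in Cabot [7] and in Maingé and Moudafi [14]. For related schemes, (1.2) has been relaxed to a Hölder error bound, at the price of a stronger coupling of the parameters; see Marino and Xu [15] and Ceng, Ansari and Yao [9]. Recent work on three levels also relies on linear or Hölder error bounds [12, 16]. For two levels, one often uses the condition of Attouch and Czarnecki [1] or its operator version; see [5]. In all these works, regularity enters as a sufficient condition. This leads to the following question.

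**Problem 1.2.** *For which nonexpansive mappings $T$ does (1.1) converge to $x^*$ for all $A_1$, $A_2$ and all admissible parameters?*

We answer it in every Hilbert space and for each coupling $\lambda_n^{1+\theta}=o(\sigma_n)$ with $0<\theta\le1$. Theorem 3.1 gives a necessary and sufficient condition for a single problem, with no boundedness assumption. Theorem 3.2 solves Problem 1.2 by a condition on $T$ alone. Whenever that condition fails, we construct two smooth convex objectives and admissible parameters for which the iterates are bounded but do not converge to the solution.

For $\theta=1$, the case of [8], this shows how far (1.2) can be weakened.

- A quadratic error bound along normal rays from non-extreme fixed points is always necessary, and its exponent is optimal. However, two mappings of the plane with the same fixed points and comparable residuals can behave differently (Corollary 3.1 and Example 3.1).
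- For linear mappings, (1.2) cannot be weakened. For the averaged projections of a semidefinite system with more than one solution, it can only be localized to bounded sets (Theorems 4.1 and 4.2).
- Let $T$ be linear and prescribe $g=A_1x^*$. The hypothesis of [8, Theorem 3.2] forces the sums $\sum_{k<n}T^kg$ to be bounded. We show that growth $O(n^{1/3})$ suffices, and that it is necessary when $T$ is orthogonal (Theorem 4.1 and Remark 4.1).

All necessity statements concern the iteration (1.1) and its convergence for every admissible choice of parameters.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We put
$$B:=I-T,\qquad T_\lambda:=T(I-\lambda A_1).$$
The following facts are standard [3, 20].

- $B$ is monotone and Lipschitzian. If $z_j\rightharpoonup z$ and $Bz_j\to0$, then $z\in C$.
- A $\rho$-strongly monotone Lipschitzian operator $F:H\to H$ is bijective, and $\|x-y\|\le\|Fx-Fy\|/\rho$.
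- $T_\lambda$ is nonexpansive for $0<\lambda\le2\alpha$, and $I-\sigma A_2$ is $(1-\eta\sigma/2)$-Lipschitzian for $0<\sigma\le\eta/\kappa^2$.
- $I-P_K$ is $1$-inverse-strongly monotone, and sums of inverse-strongly monotone operators are inverse-strongly monotone.
- If $h:H\to\mathbb R$ is convex and continuous, its Moreau envelope $\hat h(x):=\min_\xi\{h(\xi)+\frac12\|x-\xi\|^2\}$ is convex and has a $1$-inverse-strongly monotone gradient. Moreover, $\nabla\hat h(\xi+v)=v$ whenever $v\in\partial h(\xi)$.

If $u=z-\lambda A_1z$, or if $z=u+\lambda A_1u$, then
$$\|(z-T_\lambda z)-(Bu+\lambda A_1u)\|\le\lambda\|A_1z-A_1u\|=O(\lambda^2),\tag{2.1}$$
uniformly on bounded sets. Indeed, in the first case $z-T_\lambda z=Bu+\lambda A_1z$. In the second, $z-Tu=Bu+\lambda A_1u$ and $\|T_\lambda z-Tu\|\le\lambda\|A_1z-A_1u\|$.

**Lemma 2.1.** [19, Lemma 2.5] *Let $a_n,\nu_n\ge0$ and $s_n\in[0,1]$, with $\sum s_n=\infty$ and $\sum\nu_n<\infty$. If*
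$$a_{n+1}\le(1-s_n)a_n+s_nt_n+\nu_n$$
*and $\limsup t_n\le t$ for some $t\ge0$, then $\limsup a_n\le t$.*

The case $t>0$ follows by applying the usual case $t=0$ to $\max\{a_n-t,0\}$.

**Lemma 2.2.** *Let $A:H\to H$ be inverse-strongly monotone.*

(a) *The set $\mathrm{VI}(C,A)$ is closed and convex, and $A$ is constant on it.*

(b) *If $0<\ell_j\to0$, $z_j\rightharpoonup z$ and $\|Bz_j+\ell_jAz_j\|=o(\ell_j)$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* By Minty's lemma, $\mathrm{VI}(C,A)$ consists of the points $z\in C$ with $\langle Ay,z-y\rangle\le0$ for all $y\in C$. It is therefore closed and convex. Two solutions $p,q$ satisfy $\langle Ap-Aq,p-q\rangle\le0$, so $Ap=Aq$.

In (b), $Bz_j\to0$, so $z\in C$. For $y\in C$, monotonicity gives
$$\langle Ay,z_j-y\rangle\le\langle\ell_j^{-1}Bz_j+Az_j,z_j-y\rangle\to0.\qquad\square$$

We now introduce the quantity that replaces the error bound. From here on, $\theta\in(0,1]$ is fixed and $C\neq\emptyset$.

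**Definition 2.1.** A *normal pair* of $T$ is a pair $(q,g)\in C\times H$ with $\langle g,y-q\rangle\ge0$ for all $y\in C$. For such a pair and $\lambda>0$, put
$$W_\lambda x:=\frac{x-Tx}{\lambda}+g,\qquad D_\lambda(x):=\langle W_\lambda x,q-x\rangle-\|W_\lambda x\|^2.$$
We call $D_\lambda$ the *defect*. A *$\theta$-obstruction* at $(q,g)$ is a sequence $\{(\ell_j,z_j)\}$ such that
$$0<\ell_j\to0,\qquad z_j\rightharpoonup q,\qquad \ell_j^{-\theta}D_{\ell_j}(z_j)\to+\infty.$$
It is *essential* if $q$ is not an extreme point of $C$, or if $\{z_j\}$ does not converge strongly.

Since $\langle Bx,x-q\rangle\ge0$, we have
$$D_\lambda(x)+\|W_\lambda x\|^2=\langle W_\lambda x,q-x\rangle\le\langle g,q-x\rangle.\tag{2.2}$$
In particular, $W_{\ell_j}z_j\to0$ and $D_{\ell_j}(z_j)\to0$ along every obstruction. Note also that replacing $(g,\lambda)$ by $(cg,\lambda/c)$, with $c>0$, multiplies $W_\lambda$ by $c$.

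**Lemma 2.3.** *Let $(q,g)$ be a normal pair. Suppose that $0<\ell_j\to0$ and that the points $z_j\in H$ satisfy*
$$N_j:=\frac{D_{\ell_j}(z_j)}{\ell_j^\theta(1+\|z_j-q\|)}\to+\infty.$$
*Then there is a $\theta$-obstruction $\{(\ell_j,z_j')\}$ at $(q,g)$ with $z_j'\to q$.*

*Proof.* We may assume $N_j>1$. Put $w_j=W_{\ell_j}z_j$ and $h_j=z_j+w_j-q$, so that $D_{\ell_j}(z_j)=-\langle w_j,h_j\rangle$. As the defect is positive, $\|w_j\|\le\|z_j-q\|$. With $\tau_j=N_j^{-1/2}(1+\|z_j-q\|)^{-1}\in(0,1)$, it follows that $\tau_jh_j\to0$.

Define $z_j'$ and $w_j'=W_{\ell_j}z_j'$ by the equation $z_j'+w_j'=q+\tau_jh_j$. Then
$$(1-\tau_j)\langle w_j-w_j',h_j\rangle=\langle w_j-w_j',z_j-z_j'\rangle+\|w_j-w_j'\|^2\ge0,$$
and hence
$$D_{\ell_j}(z_j')=-\tau_j\langle w_j',h_j\rangle\ge\tau_jD_{\ell_j}(z_j)=N_j^{1/2}\ell_j^\theta.$$
By (2.2),
$$\|w_j'\|^2\le\langle g,q-z_j'\rangle=\langle g,w_j'-\tau_jh_j\rangle.$$
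Thus $\{w_j'\}$ and $\{z_j'\}$ are bounded, and $Bz_j'=\ell_j(w_j'-g)\to0$. All weak cluster points of $\{z_j'\}$ therefore lie in $C$, so $\limsup\langle g,q-z_j'\rangle\le0$. Consequently $w_j'\to0$ and $z_j'\to q$. $\square$

## 3. Exact convergence conditions for a nonexpansive mapping

In (1.1) we always take $\lambda_n\in(0,2\alpha]$, $\sigma_n\in(0,\eta/\kappa^2]$ and $\beta_n,\gamma_n\ge0$ with $\beta_n+\gamma_n\le1$.

**Definition 3.1.** The parameters are *$\theta$-admissible* if

- (P1) $\lambda_n\to0$, $\sigma_n=o(\lambda_n)$ and $\sum\sigma_n=\infty$;
- (P2) $\lambda_n\beta_n+\gamma_n+\lambda_n^{1+\theta}=o(\sigma_n)$;
- (P3) $|1/\lambda_{n+1}-1/\lambda_n|=o(\sigma_n)$;
- (P4) the sequence $|\sigma_{n+1}-\sigma_n|/\lambda_{n+1}$ is summable or is $o(\sigma_n)$.

Problem 1.1 is *$\theta$-solved* if $x_n\to x^*$ for all $\theta$-admissible parameters, all contractions $f$ and all $x_0\in H$. The mapping $T$ is *$\theta$-universal* if every instance of Problem 1.1 with this $T$ is $\theta$-solved.

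Parameters satisfying conditions (i)–(vii) of either Theorem 3.1 or Theorem 3.2 of [8] are $1$-admissible. In the second case, note that condition (iii) gives $\sigma_{n+1}/\sigma_n\to1$.

**Theorem 3.1.** *Problem 1.1 is $\theta$-solved if and only if, for every $\delta>0$,*
$$\inf_{\|u-x^*\|\le\delta}\|u-Tu+\lambda A_1u\|=O(\lambda^{1+\theta})\quad\text{as }\lambda\downarrow0.\tag{3.1}$$
*If this condition fails, there are $\theta$-admissible parameters with $\beta_n=0$ such that $x_n\not\to x^*$ for every $f$ and $x_0$. They can be chosen to satisfy conditions (i)–(vii) of both Theorems 3.1 and 3.2 of [8].*

*Proof.* By (2.1), the condition is equivalent to
$$\inf_{\|z-x^*\|\le\delta}\|z-T_\lambda z\|=O(\lambda^{1+\theta}),\quad\forall\delta>0.\tag{3.2}$$
Put $s_n=\eta\sigma_n/2$. Steps (I)–(III) prove sufficiency, and step (IV) proves necessity. All estimates are meant for large $n$.

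(I) *A comparison sequence.* Fix $\delta\in(0,1)$. By (3.2), there are $K>0$ and points $p_n$ such that, with $\rho_n=K\lambda_n^{1+\theta}$,
$$\|p_n-x^*\|\le\delta,\qquad\|p_n-T_{\lambda_n}p_n\|\le\delta\rho_n.$$
Let $z_n$ be the zero of the $\rho_n$-strongly monotone operator $F_nz=z-T_{\lambda_n}z+\rho_n(z-x^*)$. Since $\|F_np_n\|\le2\delta\rho_n$, we get
$$\|z_n-x^*\|\le3\delta,\qquad\|z_n-T_{\lambda_n}z_n\|\le3\delta\rho_n=o(\sigma_n).$$
By (P3), $\lambda_{n+1}/\lambda_n\to1$ and $|\lambda_{n+1}-\lambda_n|=o(\lambda_n^2\sigma_n)$. Therefore
$$\|z_{n+1}-z_n\|\le\frac{\|F_nz_{n+1}-F_{n+1}z_{n+1}\|}{\rho_n}=O\Big(\frac{|\lambda_{n+1}-\lambda_n|}{\lambda_n^{1+\theta}}\Big)=o(\sigma_n).$$

(II) *The iteration without $\beta_n$ and $\gamma_n$.* Let $U_n=(I-\sigma_nA_2)T_{\lambda_n}$, $u_0=x_0$ and $u_{n+1}=U_nu_n$. The mapping $U_n$ is $(1-s_n)$-Lipschitzian. By (I),
$$u_{n+1}-z_{n+1}=U_nu_n-U_nz_n-\sigma_nb_n,\qquad\text{where } b_n-A_2z_n\to0.\tag{3.3}$$
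Taking norms and using Lemma 2.1, we see that $\{u_n\}$ is bounded. Hence, for some $M$,
$$\|u_{n+2}-u_{n+1}\|\le(1-s_n)\|u_{n+1}-u_n\|+M(|\lambda_{n+1}-\lambda_n|+|\sigma_{n+1}-\sigma_n|).$$
As in [8, 11], we divide by $\lambda_{n+1}$. For $d_n=\|u_{n+1}-u_n\|/\lambda_n$ this gives
$$d_{n+1}\le(1-s_n)d_n+M'\Big|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big|+M\frac{|\sigma_{n+1}-\sigma_n|}{\lambda_{n+1}}.$$
By (P3), (P4) and Lemma 2.1, $d_n\to0$. Since $\sigma_n=o(\lambda_n)$, we obtain
$$\|u_n-T_{\lambda_n}u_n\|=o(\lambda_n).\tag{3.4}$$
By (2.1) and Lemma 2.2(b), all weak cluster points of $\{u_n\}$ belong to $S$. Thus
$$\limsup_{n\to\infty}\langle A_2x^*,x^*-u_n\rangle\le0.\tag{3.5}$$

(III) *Strong convergence.* From (3.3) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get
$$\|u_{n+1}-z_{n+1}\|^2\le(1-s_n)\|u_n-z_n\|^2+2\sigma_n\langle b_n,z_{n+1}-u_{n+1}\rangle.$$
By (3.5) and $\|z_n-x^*\|\le3\delta$, the upper limit of the last inner product is at most $M''\delta$. The constant $M''$ is independent of $\delta$, because the bounded sequence $\{u_n\}$ is. Lemma 2.1 yields
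$$\limsup_{n\to\infty}\|u_n-x^*\|\le3\delta+(4M''\delta/\eta)^{1/2}.$$
Letting $\delta\downarrow0$ gives $u_n\to x^*$.

Write (1.1) as $x_{n+1}=G_nx_n$. The mapping $G_n$ is $(1-s_n)$-Lipschitzian. By (3.4) and (P2),
$$\|G_nu_n-u_{n+1}\|\le\beta_n\|u_n-T_{\lambda_n}u_n\|+\gamma_n\|f(u_n)-T_{\lambda_n}u_n\|=o(\sigma_n).$$
Lemma 2.1 gives $\|x_n-u_n\|\to0$, and so $x_n\to x^*$.

(IV) *Necessity.* If (3.2) fails, there are $\delta>0$, $\ell_j\downarrow0$ and $1\le K_j\uparrow\infty$ such that
$$\|z-T_{\ell_j}z\|\ge K_j\ell_j^{1+\theta}\quad\text{whenever }\|z-x^*\|\le\delta.\tag{3.6}$$
We may assume that $n_j=\lceil\ell_j^{-4}\rceil$ is strictly increasing. Take a nondecreasing sequence $m_n\ge1$ with $m_{n_j}=K_j^{1/2}$, and define
$$\omega_1=1,\qquad\omega_{n+1}=\min\{(1+1/n)^{\theta/8}\omega_n,\ m_{n+1}\}.$$
Then $\omega_n\uparrow\infty$, $\omega_n\le n^{\theta/8}$ and $\omega_{n_j}=o(K_j)$. Put $\beta_n=0$ and, for large $n$,
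$$\lambda_n=n^{-1/4},\qquad\gamma_n=n^{-1/2},\qquad\sigma_n=\omega_n\lambda_n^{1+\theta}.$$
The initial terms are any positive numbers in the permitted ranges. Each of these three sequences changes by a relative amount $O(1/n)$ in one step. Also, $n^{-1/2}=o(\sigma_n)$ and $\sigma_n/\lambda_n=O(n^{-\theta/8})$. These estimates give (P1)–(P4) and both lists of conditions in [8].

Suppose that $x_n\to x^*$ for some $f$ and $x_0$. Then
$$\|x_{n+2}-x_{n+1}\|\le(1-s_n)\|x_{n+1}-x_n\|+O(n^{-5/4}).$$
Thus $e_n=n^{1/2}\|x_{n+1}-x_n\|$ satisfies $e_{n+1}\le(1-s_n/2)e_n+o(s_n)$, and so $e_n\to0$. By (1.1), $\|x_n-T_{\lambda_n}x_n\|=O(\sigma_n)$. Since $|\lambda_{n_j}-\ell_j|=O(\ell_j^5)$, we conclude that
$$\|x_{n_j}-T_{\ell_j}x_{n_j}\|=O(\omega_{n_j}\ell_j^{1+\theta}).$$
This contradicts (3.6). $\square$

The next theorem solves Problem 1.2.

**Theorem 3.2.** *A nonexpansive mapping $T:H\to H$ with a fixed point is $\theta$-universal if and only if it has no essential $\theta$-obstruction. More precisely, the following assertions hold.*

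(a) *If Problem 1.1 is not $\theta$-solved, then $T$ has an essential $\theta$-obstruction at a normal pair $(q,cA_1x^*)$ with $c>0$.*

(b) *Suppose that $T$ has an essential $\theta$-obstruction at $(q,g)$. Then there are $p\in C$ and a coercive convex function $\varphi$ with Lipschitzian gradient such that Problem 1.1 with*
$$A_1=\nabla\varphi,\qquad A_2x=x-p$$
*has $x^*=p$ and $A_1x^*=g$, and is not $\theta$-solved. For the parameters supplied by Theorem 3.1, and for every $f$ and $x_0$, the sequences $\{x_n\}$ and $\{y_n\}$ are bounded and $x_n\not\to x^*$.*

*Proof.* (a) Put $p=x^*$ and $g=A_1p$. By Theorem 3.1, there are a closed ball $U$ with center $p$ and radius $\delta>0$, and sequences $\ell_j\downarrow0$ and $K_j\to\infty$, such that
$$\|Bu+\ell_jA_1u\|\ge K_j\ell_j^{1+\theta},\quad\forall u\in U.\tag{3.7}$$
Choose $\varepsilon_j\to0$ with $\varepsilon_j/\ell_j^\theta\to\infty$ and $\varepsilon_j=o(K_j\ell_j^\theta)$. The operator $A=A_1+I-P_U$ is $a$-inverse-strongly monotone for some $a>0$. It satisfies $Ap=g$, so $p\in\mathrm{VI}(C,A)$. Define $z_j$ by
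$$\ell_j^{-1}Bz_j+Az_j+\varepsilon_j(z_j-p)=0.\tag{3.8}$$
By (3.7), $z_j\notin U$ for large $j$. Taking the inner product of (3.8) with $z_j-p$, we get
$$\delta<\|z_j-p\|\le\delta+\|g\|.$$
Pass to a subsequence with $z_j\rightharpoonup z$. By Lemma 2.2, both $z$ and $q=(p+z)/2$ lie in $\mathrm{VI}(C,A)$, and $Aq=g$. Hence $(q,g)$ is a normal pair. Moreover,
$$\liminf_{j\to\infty}\langle z_j-p,z_j-q\rangle=\liminf_{j\to\infty}\|z_j-p\|^2-\tfrac12\|z-p\|^2\ge\tfrac12\delta^2.$$

Put $v_j=Az_j-Aq$ and $w_j=W_{\ell_j}z_j=-v_j-\varepsilon_j(z_j-p)$. For large $j$,
$$\langle w_j,q-z_j\rangle\ge a\|v_j\|^2+\tfrac13\delta^2\varepsilon_j\ge\tfrac a2\|w_j\|^2+\tfrac14\delta^2\varepsilon_j.$$
Let $c=a/2$. For the pair $(q,cg)$ and the parameter $\ell_j/c$, the defect at $z_j$ is therefore at least $c\delta^2\varepsilon_j/4$.

If $z=p$, then $z_j\rightharpoonup q$ and $\|z_j-q\|>\delta$, so $\{(\ell_j/c,z_j)\}$ is an essential obstruction. If $z\ne p$, then $q$ is not an extreme point of $C$, and Lemma 2.3 provides an essential obstruction.

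(b) Let $\{(\ell_j,z_j)\}$ be the obstruction, and put $w_j=W_{\ell_j}z_j$ and $D_j=D_{\ell_j}(z_j)$. We may assume $D_j>0$. Recall that $w_j\to0$ and $D_j\to0$.

(I) *Choice of $p$.* After passing to a subsequence, there are $p\in C$ and $\delta>0$ such that $(p,g)$ is a normal pair and
$$\langle w_j,p-q\rangle\ge0,\qquad\|z_j-p\|\ge2\delta,\qquad\forall j.$$
Indeed, if $z_j\not\to q$, take $p=q$. Otherwise $q\pm e\in C$ for some $e\ne0$, which forces $\langle g,e\rangle=0$. In that case one of the points $q\pm e$ has the required properties along a subsequence.

(II) *Construction of $\varphi$.* Put
$$\varepsilon_j=(\ell_j^\theta D_j)^{1/2},\qquad v_j=-w_j-\varepsilon_j(z_j-p),\qquad\xi_j=z_j-v_j.$$
Then $\varepsilon_j=o(D_j)$, $\varepsilon_j/\ell_j^\theta\to\infty$, $v_j\to0$ and $\xi_j\rightharpoonup q$. Furthermore,
$$\langle v_j,\xi_j-q\rangle=D_j+O(\varepsilon_j),\qquad\langle v_j,\xi_j-p\rangle=D_j+\langle w_j,p-q\rangle+O(\varepsilon_j).$$
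After discarding finitely many terms, the affine functions
$$h_j(x)=\tfrac12D_j+\langle v_j,x-\xi_j\rangle$$
are therefore negative at both $p$ and $q$. For fixed $i$ and $j\to\infty$, we have
$$h_i(\xi_j)\to h_i(q)<0,\qquad h_j(\xi_i)\to0<h_i(\xi_i).$$
So we can select inductively a subsequence for which $h_i(\xi_j)\le h_j(\xi_j)$ for all $i,j$.

The function $h=\max\{0,\sup_jh_j\}$ is convex and Lipschitzian, with $0\in\partial h(p)$ and $v_j\in\partial h(\xi_j)$. Its Moreau envelope thus satisfies $\nabla\hat h(p)=0$ and $\nabla\hat h(z_j)=v_j$. Let $U$ be a closed ball with center $p$ and radius $R$ containing all $z_j$, and define
$$\varphi(x)=\langle g,x\rangle+\hat h(x)+\tfrac12d(x,U)^2.$$
This function is convex and coercive, and $A_1=\nabla\varphi$ is $\frac12$-inverse-strongly monotone. As $A_1p=g$, we have $p\in S$. As $A_2p=0$, we have $x^*=p$.

(III) *Failure of (3.1).* By construction, $Bz_j+\ell_jA_1z_j=\ell_j\varepsilon_j(p-z_j)$. For $\|u-p\|\le\delta$, monotonicity gives
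$$\langle Bu+\ell_jA_1u,u-z_j\rangle\ge\ell_j\varepsilon_j\langle p-z_j,u-z_j\rangle\ge2\delta^2\ell_j\varepsilon_j.$$
Hence $\|Bu+\ell_jA_1u\|\ge2\delta^2\ell_j\varepsilon_j/(R+\delta)$. Since $\varepsilon_j/\ell_j^\theta\to\infty$, condition (3.1) fails.

(IV) *Boundedness.* With $t=\|x-p\|$, we have
$$\langle A_1x,x-p\rangle\ge t(t-R-\|g\|),\qquad\|A_1x\|\le\|g\|+2t.$$
If $t\ge2(R+\|g\|)$, it follows that $\|T_\lambda x-p\|^2\le(1-\lambda+9\lambda^2)t^2$. For all $x$ and $\lambda\le1$, we also have $\|T_\lambda x-p\|\le t+\lambda\|g\|$. Hence there is $M$ such that, for small $\lambda$,
$$\|T_\lambda x-p\|\le(1-\lambda/4)\|x-p\|+M\lambda,\quad\forall x\in H.$$
Since $\beta_n=0$ and $\gamma_n=o(\lambda_n)$, we obtain for large $n$
$$\|x_{n+1}-p\|\le\|y_n-p\|\le(1-\lambda_n/8)\|x_n-p\|+M'\lambda_n.$$
Both sequences are therefore bounded. $\square$

**Remark 3.1.** Let $T$ be $\theta$-universal, and let $(q,g)$ be a normal pair with $q$ non-extreme. By Theorem 3.2 and Lemma 2.3, there is $M$ such that
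$$D_\lambda(x)\le M\lambda^\theta(1+\|x-q\|)\quad\text{for all }x\in H\text{ and all small }\lambda.\tag{3.9}$$
If $\dim H<\infty$, the validity of (3.9) at all such pairs is also sufficient for $\theta$-universality.

**Corollary 3.1.** (a) *Suppose that, on each bounded set, $d(x,C)\le K\|x-Tx\|^\theta$ for some $K$. Then $T$ is $\theta$-universal.*

(b) *Let $T$ be $\theta$-universal, and let $(q,g)$ be a normal pair with $\|g\|=1$ and $q$ non-extreme. Then there is $K$ such that*
$$d(x,C)\le K\|x-Tx\|^{\theta/2}$$
*for $x=q-tg$ and all small $t>0$.*

*Proof.* (a) Along an obstruction, $W_{\ell_j}z_j\to0$, so $\|Bz_j\|=O(\ell_j)$. By (2.2),
$$D_{\ell_j}(z_j)\le\langle g,q-z_j\rangle\le\|g\|\,d(z_j,C)=O(\ell_j^\theta),$$
a contradiction.

(b) Let $z=z_\lambda$ solve $W_\lambda z=(q-z)/2$. Then $D_\lambda(z)=\|z-q\|^2/4$, and (2.2) gives $\|z-q\|\le2$. By (3.9), $\|z-q\|\le M\lambda^{\theta/2}$ for some $M>0$ and all small $\lambda$.

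Given a small $t$, choose $\lambda$ with $M\lambda^{\theta/2}=t/4$, and put $x=q-tg$. By monotonicity,
$$\lambda^{-1}\langle Bx,x-z\rangle\ge\langle\tfrac12(q-z)-g,\ x-z\rangle\ge\tfrac34t-\tfrac5{32}t^2\ge\tfrac12t.$$
Since $\|x-z\|\le5t/4$, we get $\|Bx\|\ge2\lambda/5$. The assertion follows from $d(x,C)=t=4M\lambda^{\theta/2}$. $\square$

Part (a) contains the convergence assertion of [8, Theorem 3.1] and removes its boundedness hypothesis. The following example shows that neither exponent in Corollary 3.1 can be improved.

**Example 3.1.** Let $H=\mathbb R^2$ and $k>1$. For $1\le s\le3$ put
$$\phi_0(s,t)=\frac{|t|^{k+1}}{k+1},\qquad\phi_1(s,t)=\frac{|t|^{k+1}}{(k+1)s^k},$$
and let both functions equal $+\infty$ for other $s$. They are lower semicontinuous and convex, the second being a perspective function. The nonexpansive mappings $J_i=(I+\partial\phi_i)^{-1}$ have the same fixed point set $C=[1,3]\times\{0\}$.

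If $x=(s,t)+\xi$ with $\xi\in\partial\phi_i(s,t)$, then $x-J_ix=\xi$. On bounded sets, $|\xi_2|\asymp|t|^k$ and $\xi_1=\nu+O(|t|^{k+1})$, where $\nu$ is normal to $[1,3]$ at $s$. Thus, for $x=(x_1,x_2)$ in a bounded set,
$$\|x-J_0x\|\asymp\|x-J_1x\|\asymp d(x_1,[1,3])+|x_2|^k.$$
Nevertheless,
$$J_0\text{ is }\theta\text{-universal}\iff\theta\le2/k,\qquad J_1\text{ is }\theta\text{-universal}\iff\theta\le1/k.$$

For $J_0$, necessity follows from Corollary 3.1(b). For sufficiency, note that $g_1=0$ when $q$ is non-extreme. Since $J_0$ acts coordinatewise, the first coordinate contributes a nonpositive amount to $D_\lambda(x)$. With $w=W_\lambda x$, the second contributes $-w_2x_2-w_2^2\le x_2^2/4$. This contribution is positive only if $|(x-J_0x)_2|<\lambda|g_2|$, and then $|x_2|=O(\lambda^{1/k})$. Hence $D_\lambda(x)\le M\lambda^{2/k}$, and Remark 3.1 applies.

For $J_1$, sufficiency follows from Corollary 3.1(a). For necessity, take $q=(2,0)$, $g=(0,-1)$ and
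$$x=(3,3\lambda^{1/k})+\Big(-\frac{k}{k+1}\lambda^{1+1/k},\ \lambda\Big).$$
Then $W_\lambda x=(-\frac k{k+1}\lambda^{1/k},0)$, so $D_\lambda(x)\sim\frac k{k+1}\lambda^{1/k}$. This violates (3.9) if $\theta>1/k$.

**Remark 3.2.** The quantity $\lambda\sup_x\langle W_\lambda x,q-x\rangle$ is the Fitzpatrick gap that appears in conditions of Attouch–Czarnecki type [1, 5]. Subtracting $\|W_\lambda x\|^2$ is needed for an exact condition. For $J_0$, $q=(2,0)$ and $g=(0,-1)$, the supremum is at least of order $\lambda^{1/k}$ without that term, and at most of order $\lambda^{2/k}$ with it. The construction of a smooth convex function with prescribed gradients in Theorem 3.2(b) is in the spirit of [18].

## 4. Linear mappings and semidefinite constraints

Let $T$ first be linear with $\|T\|\le1$. Then $C=\ker B=\ker B^*$, and the normal pairs are the elements of $C\times C^\perp$. We call $g\in C^\perp$ *$\theta$-regular* if every instance of Problem 1.1 with this $T$ and with $A_1x^*=g$ is $\theta$-solved. The operators $A_1,A_2$ need not be linear. Put
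$$\Sigma_ng=\sum_{k=0}^{n-1}T^kg,\qquad Q_\lambda=BB^*+\lambda(B+B^*)+\lambda^{2+\theta}I,\qquad R(\lambda)=\langle Q_\lambda^{-1}g,g\rangle.$$

**Theorem 4.1.** *Let $T$ be linear with $\|T\|\le1$, and let $g\in C^\perp$.*

(a) *The vector $g$ is $\theta$-regular if and only if $R(\lambda)=O(\lambda^{\theta-2})$ as $\lambda\downarrow0$.*

(b) *The vector $g$ is $\theta$-regular if*
$$\|\Sigma_ng\|=O\big(n^{(2-\theta)/(2+\theta)}\big).\tag{4.1}$$
*If $TT^*=I$, in particular if $T$ is orthogonal, then (4.1) is also necessary.*

(c) *The mapping $T$ is $\theta$-universal if and only if it satisfies (1.2).*

*Proof.* (a) By translation along $C$, it suffices to consider the defect for $q=0$. For $0<\lambda\le1$ put
$$\varepsilon=\lambda^\theta,\qquad L=B+\lambda\varepsilon I,\qquad\tilde Q=LL^*+\lambda(L+L^*).$$
Expanding shows that $Q_\lambda\le\tilde Q\le3Q_\lambda$. Let $h=\tilde Q^{-1}g$ and $b=L^*h$. Then
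$$\tilde R:=\langle h,g\rangle=\|b\|^2+2\lambda\langle Lh,h\rangle,\qquad R(\lambda)/3\le\tilde R\le R(\lambda).$$
For $x\in H$ put $w=W_\lambda x$, $\tilde w=w+\varepsilon x$ and $x'=x+\lambda b$. Since $g=Lb+\lambda(L+L^*)h$, we have $\tilde w=\lambda^{-1}Lx'+\lambda(L+L^*)h$. Completing the square gives
$$-\langle\tilde w,x\rangle=\lambda\langle\tilde w,b\rangle+\lambda^3\langle Lh,h\rangle-\lambda^{-1}\langle L(x'+\lambda^2h),x'+\lambda^2h\rangle.\tag{4.2}$$

(I) *Sufficiency.* By (4.2),
$$-\langle\tilde w,x\rangle\le\tfrac12\|\tilde w\|^2+\tfrac12\lambda^2\tilde R\le\|w\|^2+\varepsilon^2\|x\|^2+\tfrac12\lambda^2\tilde R.$$
Therefore
$$D_\lambda(x)\le\tfrac12\lambda^2R(\lambda)+2\lambda^\theta\|x\|^2.$$
The hypothesis $R(\lambda)=O(\lambda^{\theta-2})$ is unchanged when $g$ is multiplied by $c>0$. It thus excludes obstructions at all pairs $(q,cg)$, and Theorem 3.2(a) applies.

(II) *Necessity.* Suppose that $\lambda^{2-\theta}R(\lambda)\to\infty$ along a sequence $\lambda\downarrow0$. Take $x=-\lambda b-\lambda^2h$. Then $\tilde w=\lambda b$, and (4.2) gives
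$$m:=-\langle w,x\rangle=\varepsilon\|x\|^2+\lambda^2\|b\|^2+\lambda^3\langle Lh,h\rangle.$$
Consequently,
$$m\ge\tfrac12\lambda^2\tilde R,\qquad\|x\|\le(m/\varepsilon)^{1/2},\qquad\|w\|^2=\|\lambda b-\varepsilon x\|^2\le2m.$$
For the pair $(0,g/4)$ and the parameter $4\lambda$, the defect at $x$ is $m/4-\|w\|^2/16\ge m/8$. Along our sequence $m/\varepsilon\to\infty$, so Lemma 2.3 applies. Running this argument with $4g$ in place of $g$, we obtain an obstruction $\{(\ell_j,z_j)\}$ at $(0,g)$ with $z_j\to0$. If $C\ne\{0\}$, it is essential.

Let $C=\{0\}$, so that $B$ has dense range. If $B$ were bounded below, it would be invertible and $R(\lambda)$ would be bounded. Hence there are unit vectors $e_i$ with $Be_i\to0$, and necessarily $e_i\rightharpoonup0$. For fixed $j$, we have $D_{\ell_j}(z_j+e_i)\to D_{\ell_j}(z_j)$ as $i\to\infty$. If $i(j)\to\infty$ fast enough, then $\{(\ell_j,z_j+e_{i(j)})\}$ is an essential obstruction.

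In both cases, Theorem 3.2(b) shows that $g$ is not $\theta$-regular.

(b) Put $t=\lambda^{2+\theta}$ and $\chi=(2-\theta)/(2+\theta)$, so that $\lambda^{\theta-2}=t^{-\chi}$. Consider
$$R_0(t):=\langle(BB^*+tI)^{-1}g,g\rangle=\min_{a\in H}\{\|a\|^2+t^{-1}\|g-Ba\|^2\},$$
where the minimum is attained at $a=B^*(BB^*+tI)^{-1}g$. The identity
$$B+B^*=BB^*+(I-TT^*)\tag{4.3}$$
shows that $R(\lambda)\le R_0(t)$ in general, and that $R(\lambda)\ge R_0(t)/2$ if $TT^*=I$ and $\lambda\le1$. It remains to show that $R_0(t)=O(t^{-\chi})$ is equivalent to $\|\Sigma_ng\|=O(n^\chi)$.

Using the minimizer $a$ for $t=n^{-2}$, we get
$$\|\Sigma_ng\|\le2\|a\|+n\|g-Ba\|\le3R_0(n^{-2})^{1/2}.$$
Conversely, suppose that $\|\Sigma_ng\|=O(n^\chi)$. Take $n=\lceil t^{-1/2}\rceil$ and $a=n^{-1}\sum_{k=0}^{n-1}\Sigma_kg$. Then $\|a\|=O(n^\chi)$ and $g-Ba=\Sigma_ng/n$, so $R_0(t)=O(t^{-\chi})$.

(c) Sufficiency follows from Corollary 3.1(a). If $T$ is $\theta$-universal, then (a) and the uniform boundedness principle give $K$ such that
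$$\langle Q_\lambda^{-1}g,g\rangle\le K\lambda^{\theta-2}\|g\|^2,\quad\forall g\in C^\perp,\ 0<\lambda\le1.$$
If (1.2) fails, there are unit vectors $e_i\in C^\perp$ with $Be_i\to0$. By (4.3), also $B^*e_i\to0$. Letting $i\to\infty$ in
$$1\le\langle Q_\lambda e_i,e_i\rangle\langle Q_\lambda^{-1}e_i,e_i\rangle$$
yields $1\le K\lambda^{2\theta}$ for all $\lambda\in(0,1]$, which is impossible. $\square$

**Remark 4.1.** Let $T$ be linear, and suppose that the hypotheses of [8, Theorem 3.2] hold, including the error bound along the iterates. That theorem gives $x_n\to x^*$ and $\|x_n-y_n\|=o(\lambda_n)$. Hence $Bx_n/\lambda_n\to-Tg$, where $g=A_1x^*$. By the error bound, the vectors $(x_n-P_Cx_n)/\lambda_n$ are bounded. A weak cluster point $h$ satisfies $Bh=-Tg$, so $g=B(g-h)$ and $\|\Sigma_ng\|=O(1)$. Theorem 4.1(b) replaces this by the sharp growth $O(n^{1/3})$.

The link between ergodic sums and approximation from the range of $I-T$, used in (b), is classical; see [6, 10]. Part (c) is analogous to Lin's uniform ergodic theorem [13].

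**Example 4.1.** Let $g=e_0$ be a standard basis vector and $Te_k=e_{k+1}$, so that $\|\Sigma_ng\|=\sqrt n$. On $\ell^2(\mathbb Z)$, Theorem 4.1(b) shows that $g$ is $\theta$-regular exactly when $\theta\le2/3$.

On $\ell^2(\{0,1,\dots\})$, identity (4.3) gives $\langle Q_\lambda x,x\rangle\ge\lambda\langle x,g\rangle^2$. Hence $R(\lambda)\le1/\lambda$, and $g$ is $1$-regular. So the assumption $TT^*=I$ cannot be dropped from the converse in (b).

**Example 4.2.** Let $H=L^2(\mathbb R/\mathbb Z)$, let $Tx=x(\cdot+\xi)$ with $\xi$ irrational, and let $g(s)=s-\frac12$ on $[0,1)$. Write $\delta_m=d(m\xi,\mathbb Z)$. Then
$$g\text{ is }1\text{-regular}\iff\inf_{m\ge1}m^{3/2}\delta_m>0.$$
Indeed, by the proof of Theorem 4.1(b) and Fourier expansion, regularity means that
$$R_0(t)\asymp\sum_{m\ge1}\frac1{m^2(\delta_m^2+t)}=O(t^{-1/3}).$$
Taking $t=\delta_m^2$ and keeping one term proves necessity. Conversely, under the Diophantine condition, the integers $m$ with $\delta_m\le\rho$ are $c\rho^{-2/3}$-separated for some $c>0$. The sum of $m^{-2}$ over the positive ones is thus $O(\rho^{4/3})$. Summing over dyadic $\rho\ge\sqrt t$ gives the required bound.

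The Diophantine condition holds for almost every $\xi$. In contrast, $m\delta_m<1$ infinitely often, so $g$ never lies in the range of $I-T$. By Remark 4.1, the error bound hypothesis of [8, Theorem 3.2] fails in all these problems.

We finish with a nonlinear class. Let $H$ be the space of real symmetric matrices of a fixed order, with the trace inner product, and let $\mathcal K$ be the cone of positive semidefinite matrices.

**Theorem 4.2.** *Let $\mathcal L$ be an affine subspace of $H$ that meets $\mathcal K$, and let $T=\frac12(P_{\mathcal K}+P_{\mathcal L})$, so that $C=\mathcal K\cap\mathcal L$. Then $T$ is $1$-universal if and only if $C$ is a singleton or, on each bounded set, $\|x-Tx\|\ge r\,d(x,C)$ for some $r>0$.*

*Proof.* Sufficiency follows from Remark 3.1 and Corollary 3.1(a).

Suppose that $T$ is $1$-universal and that $C$ is not a singleton. Let $E$ be the affine hull of $C$, and let $q$ be a relative interior point of $C$. Then $q$ is non-extreme. The function
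$$\rho(x)=\tfrac12\big(d(x,\mathcal K)^2+d(x,\mathcal L)^2\big)^{1/2}$$
is convex, and $\nabla(\rho^2)=B$. We first show that $d(x,E)=O(\rho(x))$, which is trivial if $E=H$.

Let $g$ be a unit vector orthogonal to $E-q$, so that $(q,g)$ is a normal pair. Put
$$\psi_\lambda(x)=\frac{\rho(x)^2}\lambda+\langle g,x-q\rangle,\qquad V(\lambda)=-\min_{\|x-q\|\le1}\psi_\lambda(x)\ge0,\qquad\Lambda=\log\frac1\lambda.$$

(I) *An almost minimizer close to $q$.* We have $\nabla\psi_\lambda=W_\lambda$. Thus, for $y=x+W_\lambda x$,
$$\nabla\hat\psi_\lambda(y)=W_\lambda x,\qquad\langle\nabla\hat\psi_\lambda(y),q-y\rangle=D_\lambda(x).$$
The mapping $y\mapsto x$ is nonexpansive and sends $q+g$ to $q$. So $\|y-q\|\le1$ implies $\|x-q\|\le2$ and $\|\nabla\hat\psi_\lambda(y)\|\le3$. Integrating along the segment from $q$ to $y$ and using (3.9), we get, for $\|y-q\|\le1$ and small $\lambda$,
$$\hat\psi_\lambda(q)-\hat\psi_\lambda(y)\le\int_0^1\min\{3,\,3M\lambda/t\}\,dt=O(\lambda\Lambda).$$
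Let $z=(I+W_\lambda)^{-1}q$. Then $\|z-q\|\le1$ and, since $\hat\psi_\lambda\le\psi_\lambda$,
$$\psi_\lambda(z)+\tfrac12\|z-q\|^2=\hat\psi_\lambda(q)\le\min\{0,\,-V(\lambda)+O(\lambda\Lambda)\}.$$
As $\psi_\lambda(z)\ge-V(\lambda)$, it follows that
$$\|z-q\|^2=O(\lambda\Lambda),\qquad\psi_\lambda(z)\le0,\qquad-\psi_\lambda(z)\ge V(\lambda)-O(\lambda\Lambda).\tag{4.4}$$

(II) *We prove $V(\lambda)=O(\lambda)$.* In a suitable orthonormal basis, $q=\mathrm{diag}(q_{11},0)$ with $q_{11}$ positive definite; either block may be absent. Let $\mathcal K'=\{h:h_{22}\succeq0\}$, a cone containing $\mathcal K-q$. By the Schur complement criterion, there is $c$ such that $q+h+c\|h\|^2I\in\mathcal K$ for all small $h\in\mathcal K'$. Hence, for all small $h\in H$,
$$d(h,\mathcal K')\le d(q+h,\mathcal K)\le d(h,\mathcal K')+O(\|h\|^2).$$
It follows that $\rho(q+2h)\le2\rho(q+h)+O(\|h\|^2)$.

Take $h=z-q$. By (4.4),
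$$V(2\lambda)\ge-\psi_{2\lambda}(q+2h)\ge-2\psi_\lambda(z)-O\big(\rho(z)\Lambda+\lambda\Lambda^2\big).$$
Also $V(2\lambda)\ge-\psi_{2\lambda}(z)\ge\rho(z)^2/(2\lambda)$. Combining these estimates with (4.4), we obtain
$$V(2\lambda)\ge2V(\lambda)-O\big(\Lambda\sqrt{\lambda V(2\lambda)}+\lambda\Lambda^2\big).\tag{4.5}$$
The function $V$ is semialgebraic by the Tarski–Seidenberg theorem. Near $0$ it therefore either vanishes or satisfies $V(\lambda)\sim c\lambda^s$ with $c>0$ and $s$ rational [4]. If $s<1$, dividing (4.5) by $V(\lambda)$ and letting $\lambda\downarrow0$ gives $2^s\ge2$, a contradiction. Thus $V(\lambda)\le M'\lambda$ for $0<\lambda\le1$.

(III) *The error bound.* For $\|x-q\|\le1$ and $0<\lambda\le1$, we now have
$$\langle g,q-x\rangle\le\rho(x)^2/\lambda+M'\lambda.$$
Take $\lambda=\rho(x)$, or let $\lambda\downarrow0$ if $\rho(x)=0$. This gives $\langle g,q-x\rangle\le(1+M')\rho(x)$. Since $\rho$ is convex and $\rho(q)=0$, the inequality extends to all $x\in H$. Letting $g$ run through an orthonormal basis of $(E-q)^\perp$ and its negative, we get $d(x,E)=O(\rho(x))$.

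We finish with a face argument of the kind used in [17]. Let $F$ be the face of $\mathcal K$ formed by the matrices $\mathrm{diag}(x_{11},0)$ with $x_{11}\succeq0$. As $q$ is a relative interior point of $C$, we have $C\subset F$, and so $E\subset\mathrm{span}\,F$. On $\mathrm{span}\,F$, the distances to $F$ and to $\mathcal K$ coincide. Hence
$$d(x,F)\le2d(x,E)+d(x,\mathcal K)=O(\rho(x)).$$
The affine subspace $\mathcal L$ meets the relative interior of $F$ at $q$. By [2, Corollary 3], this implies $d(x,F\cap\mathcal L)=O(d(x,F)+d(x,\mathcal L))$ on bounded sets. Thus $d(x,C)=O(\rho(x))$ on bounded sets. Finally, convexity of $\rho^2$ gives
$$\rho(x)^2\le\langle Bx,x-P_Cx\rangle\le\|Bx\|\,d(x,C),$$
so $d(x,C)=O(\|Bx\|)$ on bounded sets. $\square$

**Remark 4.2.** For matrices of order two, take $\mathcal L=\{x:x_{22}=0\}$, so that $C$ is a ray. The matrices $x=\begin{pmatrix}1&t\\t&0\end{pmatrix}$ satisfy $d(x,C)=\sqrt2\,|t|$ and $\|x-Tx\|=O(t^2)$. By Theorems 4.2 and 3.2(b), this constraint carries a problem that meets every hypothesis of [8, Theorems 3.1 and 3.2] except the error bound, and on which (1.1) does not converge to the solution.
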